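# A Short Proof of the Strong Consistency of Model Selection with a Data-Oriented Penalty

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bai, Rao and Wu proved that a penalized residual sum of squares, with a penalty computed from the data, almost surely ends up selecting the smallest true model in a nested family of linear regressions. We give a short self-contained proof, based on Pythagoras' theorem and Kolmogorov's maximal inequality. The setting is theirs: a fixed number of nonrandom regressors, a Gram matrix with eigenvalues of order $n$, and independent centered errors with variances bounded below and third absolute moments bounded above. Their further condition on the cubes of the regressors is not needed, and the preliminary estimate may be any strongly consistent one. With that condition restored, in absolute values, we also recover their theorems for general penalties growing faster than $\log\log n$ and more slowly than $n$.

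*AMS Subject Classification:* 62J05, 62F12.

*Key Words and Phrases:* Data-oriented penalty, GIC, Linear regression, Model selection, Strong consistency.

## 1 Introduction

Let the observations follow the linear model

$$y_n=X_n\beta+e_n,\tag{1.1}$$

where $\beta\in\mathbb R^p$, $p\ge2$ is fixed, and $e_n=(e_1,\dots,e_n)'$. The matrix $X_n=(x_{ji})$ consists of the first $n$ members of a fixed sequence of nonrandom rows. A sub-model $M\subset\{1,\dots,p\}$ is *true* if $\beta_i=0$ for all $i\notin M$. A selection rule is *strongly consistent* if, with probability one, it returns the smallest true candidate for all large $n$.

Strong consistency of penalized criteria has been studied by Hannan and Quinn (1979) for autoregression, and by Rao and Wu (1989), Pötscher (1989) and Suzuki (2010) for regression. Bai, Rao and Wu (1997, 1999), hereafter BRW, allowed non-identically distributed errors and constructed a penalty from the data. Their main result, Theorem 3.1, states that the resulting rule is strongly consistent. Our references to BRW are to the 1997 report.

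Their proof, the only one we know, goes through a theorem for all penalties between $\log\log n$ and $n$. That theorem rests on a Berry–Esseen bound, a law of the iterated logarithm derived from it, and eigenvalue interlacing. The order of the random penalty is then found by a separate expansion in two cases.

The proof given here removes these steps by means of two observations.

- The cost of dropping variables, measured in residual sum of squares, is comparable to $n$ times the sum of squares of their *full-model* least squares coefficients. This one inequality handles underfitting, overfitting and the size of the penalty, with no cross terms to estimate.
- The penalty has order $\sqrt n$, so the crude rate $\hat\beta_n-\beta=O(n^{-1/3})$ is enough. Kolmogorov's inequality gives this rate at once.

The ingredients are classical. The inequality comes from the extra sum of squares identity, and Wang and Leng (2007) also write selection criteria as quadratic forms in the full-model estimate. For almost sure convergence of least squares estimates under much weaker conditions, see Lai, Robbins and Wei (1978) and Lai and Wei (1982). The martingale bounds in the latter paper would also make the cube condition unnecessary for a penalty of order $\sqrt n$, but we do not use them. Our contribution is the shorter route to the theorem.

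Section 2 gives a deterministic selection theorem and two lemmas. Section 3 proves the main theorem, which needs only Section 2 and Lemma A.1. Section 4 derives the other consistency theorems of BRW, and Section 5 discusses the assumptions. The probability lemmas are proved in the Appendix.

## 2 General Selection Criteria

We often drop the subscript $n$. Let $P_M$ be the orthogonal projection onto the span of the columns of $X$ indexed by $M$, and put

$$S_M=\|(I-P_M)y\|^2,\qquad \hat\beta=(X'X)^{-1}X'y .$$

For $M_k=\{1,\dots,k\}$ we write $P_k$ and $S_k$, and we set $\tilde\sigma^2=S_p/(n-p)$. Let $k_0$ be the least $k\ge1$ for which $M_k$ is true. The notation $s_n\asymp t_n$ means that $ct_n\le s_n\le c't_n$ for large $n$, with $c,c'>0$. In almost sure statements, constants may depend on the realization.

The assumptions of BRW are the following.

**ASSUMPTION 1.** For some $a_1,a_2>0$ and all large $n$, the eigenvalues of $X_n'X_n$ lie in $[a_1n,a_2n]$.

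**ASSUMPTION 2.** For some $\delta>0$ and each column $x_{(i)}$ of $X_n$,

$$\sum_{j\le n}|x_{ji}|^3=O\big(\|x_{(i)}\|^3/\log^{1+\delta}\|x_{(i)}\|^2\big).$$

**ASSUMPTION 3.** The $e_j$ are independent, with $Ee_j=0$, $Ee_j^2\ge\nu^2>0$ and $E|e_j|^3\le\tau^3<\infty$.

Assumption 2 is not used before Section 4. Its absolute values are discussed in Section 5.

Criterion $(l)$, for $l=1,2,3$, selects a minimizer over $1\le k\le p$ of $G^{(l)}(k)$, where

$$G^{(1)}(k)=S_k+kC_n\tilde\sigma^2,\qquad G^{(2)}(k)=S_k+kC_n,\qquad G^{(3)}(k)=n\log S_k+kC_n .$$

The first theorem concerns a single realization, so the penalty may depend on the data in any way.

**THEOREM 2.1.** *Let Assumption 1 hold. Fix a realization of the errors and numbers $\pi_n$, positive for large $n$, such that*

$$\pi_n/n\to0,\qquad n\|\hat\beta-\beta\|^2/\pi_n\to0 .\tag{2.1}$$

*Then*

$$\frac{S_M-S_p}{\pi_n}\to\begin{cases}0,&\text{if }M\text{ is true},\\ \infty,&\text{otherwise.}\end{cases}\tag{2.2}$$

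*In particular, $k_0$ is the unique minimizer of $S_k+k\pi_n$ for all large $n$.*

The proof rests on the following lemma. For $z\in\mathbb R^n$ define

$$T_M(z)=\|(I-P_M)z\|^2-\|(I-P_p)z\|^2 ,$$

and write $T_k$ when $M=M_k$.

**LEMMA 2.1.** *Let Assumption 1 hold, let $n$ be large, and put $v=(X'X)^{-1}X'z$. Then*

$$a_1n\sum_{i\notin M}v_i^2\;\le\;T_M(z)\;\le\;a_2n\sum_{i\notin M}v_i^2 .\tag{2.3}$$

PROOF. By Pythagoras' theorem, $\|z-Xw\|^2-\|z-Xv\|^2=\|X(v-w)\|^2$ for every $w\in\mathbb R^p$. The right side lies between $a_1n\|v-w\|^2$ and $a_2n\|v-w\|^2$. Minimize over the vectors $w$ that vanish outside $M$. ∎

PROOF OF THEOREM 2.1. Apply (2.3) with $z=y$, so that $v=\hat\beta$ and $T_M(y)=S_M-S_p$. If $M$ is true, then

$$0\le S_M-S_p\le a_2n\|\hat\beta-\beta\|^2=o(\pi_n).$$

Otherwise $\beta_i\ne0$ for some $i\notin M$, and $S_M-S_p\ge a_1n\hat\beta_i^2$. Since (2.1) implies $\hat\beta\to\beta$, this proves (2.2). Hence $(S_k-S_p)/\pi_n+k$ tends to $\infty$ for $k<k_0$ and to $k$ for $k\ge k_0$, which gives the last assertion. ∎

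The next lemma contains all the probability needed for the main theorem. Its second part serves there only to show that division by $\tilde\sigma^2$ is legitimate.

**LEMMA 2.2.** *Under Assumptions 1 and 3, with probability one,*

(i) $\|\hat\beta-\beta\|=O(n^{-1/3})$;

(ii) $\liminf S_p/n>0$.

PROOF. We have $\sum_{j\le n}E(x_{ji}e_j)^2\le\tau^2a_2n$ for large $n$. Lemma A.1 therefore gives $X'e=O(n^{2/3})$, and (i) follows from $\|\hat\beta-\beta\|\le\|X'e\|/(a_1n)$.

By the Cauchy–Schwarz inequality, $\nu^4\le(Ee_j^2)^2\le\tau^3E|e_j|$. Lemma A.1, applied to $|e_j|-E|e_j|$, then gives $\sum_{j\le n}|e_j|\ge n\nu^4/\tau^3-O(n^{2/3})$. Now (ii) follows from

$$S_p=\|e\|^2-\|X(\hat\beta-\beta)\|^2\ge\frac1n\Big(\sum_{j\le n}|e_j|\Big)^2-O(n^{1/3}).\qquad∎$$

## 3 The Data-Oriented Penalty

Fix $\kappa>0$. BRW construct their penalty in five steps.

1. Take a consistent estimate $\tilde\beta$ of $\beta$, for instance $\hat\beta$.

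2. Put $\bar\beta_i=\operatorname{sign}(\tilde\beta_i)\max(|\tilde\beta_i|,\kappa)$, with $\operatorname{sign}(0)=1$. Let $\bar\beta^{h}=(\bar\beta_1,\dots,\bar\beta_h,0,\dots,0)'\in\mathbb R^p$.

3. Form the pseudo-observations $u(h)=X\bar\beta^{h}+y-X\tilde\beta$ for $1\le h\le p$.

4. For $q\ne h$ put
$$r(q,h)=\frac{\|(I-P_q)u(h)\|^2-\|(I-P_h)u(h)\|^2}{h-q},$$
and let
$$\Delta_h=\frac{1}{2\tilde\sigma^2}\Big(\min_{q<h}r(q,h)+\max_{q>h}r(q,h)\Big).$$

5. Set
$$C_n^{(R)}=\frac{p^{-1}\sum_{h=1}^p\Delta_h}{1+\sqrt{\lfloor0.01n\rfloor}} .$$

In Step 4, an extremum over an empty set is read as zero. The index $q$ may start at $1$, or at $0$ with $P_0=0$. The proof covers both readings.

**THEOREM 3.1.** *Let Assumptions 1 and 3 hold, and let $\tilde\beta$ be $\hat\beta$ or any other estimate with $\tilde\beta\to\beta$ almost surely. Then, with probability one, for all large $n$ the penalty $C_n^{(R)}$ is well defined and Criterion (1) with $C_n=C_n^{(R)}$ selects $M_{k_0}$.*

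PROOF. Fix a realization for which the conclusions of Lemma 2.2 hold and $\tilde\beta\to\beta$. For large $n$ we have $\tilde\sigma^2>0$, and the criterion is $S_k+k\pi_n$ with

$$\pi_n=\tilde\sigma^2C_n^{(R)}=\frac{\sum_{h=1}^p\big(\min_{q<h}r(q,h)+\max_{q>h}r(q,h)\big)}{2p\,\big(1+\sqrt{\lfloor0.01n\rfloor}\big)} .\tag{3.1}$$

The least squares coefficient vector of $u(h)$ is

$$v^h=\bar\beta^{h}+\hat\beta-\tilde\beta=\bar\beta^{h}+o(1).$$

Thus each $v^h$ is bounded, and the last coordinate of $v^p$ is eventually at least $\kappa/2$ in absolute value.

The numerator of $r(q,h)$ is $T_q(u(h))-T_h(u(h))$, and $T_q$ is nonincreasing in $q$ with $T_p=0$. So (2.3) gives, for large $n$,

$$0\le r(q,h)\le a_2n\|v^h\|^2\quad(q\ne h),\qquad r(q,p)\ge\frac{a_1n\kappa^2}{4p}\quad(q<p).$$

The numerator in (3.1) therefore has exact order $n$, and

$$\pi_n\asymp\sqrt n .\tag{3.2}$$

Since $n\|\hat\beta-\beta\|^2=O(n^{1/3})$, condition (2.1) holds, and Theorem 2.1 completes the proof. ∎

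REMARK 1. The proof does not require $\bar\beta$ to converge. It need not converge, because the sign of $\tilde\beta_i$ may keep changing when $\beta_i=0$.

REMARK 2. BRW carry out their proof for $\tilde\beta=\hat\beta$. For this choice one may also take $\operatorname{sign}(0)=0$, provided ties are resolved in favor of the smaller model. Indeed, if $\hat\beta_h\ne0$ for some $h\ge2$, then $v^h=\bar\beta^h$ and the lower bound above holds for $r(q,h)$, $q<h$. If there is no such $h$, then $S_1=\dots=S_p$ and the rule selects $k=1$. For large $n$, this second case can occur only when $k_0=1$.

## 4 Extensions of the Selection Criteria

BRW also consider general penalties satisfying

$$C_n/n\to0,\qquad C_n/\log\log n\to\infty,\tag{4.1}$$

and leave-one-out rules for choosing among all $2^p$ sub-models (see also Rao and Wu (1989)). To treat these together, put

$$H^{(1)}_M=\frac{S_M-S_p}{\tilde\sigma^2},\qquad H^{(2)}_M=S_M-S_p,\qquad H^{(3)}_M=n\log\frac{S_M}{S_p}.$$

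Criterion $(l)$ amounts to minimizing $H^{(l)}_{M_k}/C_n+k$. The $l$th leave-one-out rule retains variable $i$ exactly when $H^{(l)}_M>C_n$ for $M=\{1,\dots,p\}\setminus\{i\}$.

The following result contains Theorems 2.1, 2.2 and 4.1 of BRW.

**THEOREM 4.1.** *Let Assumptions 1 and 3 hold. Suppose that either*

(a) *$C_n=C_n^{(R)}$, with $\tilde\beta$ as in Theorem 3.1, or*

(b) *Assumption 2 holds and $C_n$, random or not, satisfies (4.1) almost surely.*

*Then, with probability one, for all large $n$ and $l=1,2,3$, Criterion $(l)$ selects $M_{k_0}$ and the $l$th leave-one-out rule selects $\{i:\beta_i\ne0\}$.*

PROOF. All statements below hold almost surely. By Lemma A.3, $S_p\le S_M\le\|y\|^2=O(n)$. Together with Lemma 2.2(ii), this gives $S_M\asymp n$ for every $M$. Since

$$\frac{S_M-S_p}{S_M}\le\log\frac{S_M}{S_p}\le\frac{S_M-S_p}{S_p},$$

we obtain $H^{(l)}_M\asymp S_M-S_p$ for each $l$.

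Next we check (2.1) for $\pi_n=C_n$. In case (a), $C_n\asymp\sqrt n$ by (3.2), and Lemma 2.2(i) applies. In case (b), Assumption 1 gives $\|x_{(i)}\|^2\asymp n$, so the variables $\xi_j=x_{ji}e_j$ satisfy the hypotheses of Lemma A.2. Hence

$$n\|\hat\beta-\beta\|^2\le\frac{\|X'e\|^2}{a_1^2n}=O(\log\log n),$$

and (4.1) gives (2.1).

By (2.2), $H^{(l)}_M/C_n$ tends to $0$ if $M$ is true and to $\infty$ otherwise. Both conclusions follow. ∎

## 5 Discussions and Conclusions

In the proof of Theorem 3.1, the errors enter only through $\hat\beta-\beta=o(n^{-1/4})$ and $S_p>0$. The iterated logarithm matters only for penalties much smaller than $C_n^{(R)}$. Two examples explain how we have read the hypotheses of BRW.

*Consistency in Step 1 must be almost sure.* Take $p=k_0=2$. Obtain $\tilde\beta$ from $\hat\beta$ by adding $n$ to the second coordinate on independent events of probability $1/n$. Then $\tilde\beta\to\beta$ in probability. However, infinitely many of these events occur, and on them (2.3) gives $r(2,1)\ge a_1n^3$. Since $S_1-S_2=O(n)$, the rule selects $k=1$ infinitely often.

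*Theorem 4.1(b) needs the absolute values in Assumption 2.* They appear in Lemma A.3 of BRW, though not in their display (2.2). Take $p=2$ and $\beta=(1,0)'$. For each $m\ge2$, let the rows numbered $2^m+1,\dots,2^m+2m$ be $(0,\pm\sqrt{2^m/m})$, with alternating signs. Let all other rows be $(1,0)$. Then Assumption 1 holds, and so does the signed version of Assumption 2 with $\delta=1/2$.

Let the errors be independent and symmetric. In the special rows of block $m$, let $|e_j|=m^{2/3}$ with probability $m^{-2}$. In all other cases let $|e_j|=1$. Then Assumption 3 holds.

As $\sum_m2m\cdot m^{-2}=\infty$, the sum $x_{(2)}'e$ almost surely makes a jump of size $2^{m/2}m^{1/6}$ in block $m$ for infinitely many $m$. Just before or just after such a jump,

$$S_1-S_2=\frac{(x_{(2)}'e)^2}{\|x_{(2)}\|^2}\ge\frac{m^{1/3}}{16}.$$

So the penalty $C_n=(\log n)^{1/4}$, which satisfies (4.1), overfits infinitely often. By Theorem 3.1, the data-oriented penalty is strongly consistent even for this design.

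## 6 Appendix. Preliminary Lemmas

Besides the Borel–Cantelli lemma, we use Doob's inequality: a nonnegative submartingale $(W_n)$ satisfies $P(\max_{n\le N}W_n\ge t)\le EW_N/t$ for $t>0$. For the squared partial sums of independent centered variables, this is Kolmogorov's inequality. Lemmas A.1 and A.3 are standard, and are proved for completeness. Lemmas A.2 and A.3 are not used for Theorem 3.1.

**LEMMA A.1.** *Let $\xi_1,\xi_2,\dots$ be independent and centered, with $\sum_{j\le n}E\xi_j^2=O(n^\gamma)$ for some $\gamma>0$. If $s>\gamma/2$, then $\sum_{j\le n}\xi_j=O(n^s)$ almost surely.*

PROOF. By Kolmogorov's inequality,

$$P\Big(\max_{n\le2^m}\Big|\sum_{j\le n}\xi_j\Big|\ge2^{ms}\Big)=O\big(2^{m(\gamma-2s)}\big),$$

which is summable in $m$. Apply the Borel–Cantelli lemma, and for given $n$ choose $m$ with $2^{m-1}<n\le2^m$. ∎

The next proof follows the truncation method of Fuk and Nagaev (1971). Quadratic factors of the kind used in it appear, for example, in Catoni (2012).

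**LEMMA A.2.** *Let $\xi_1,\xi_2,\dots$ be independent and centered. Suppose that, for some $A,\delta>0$ and all large $n$,*

$$\sum_{j\le n}E\xi_j^2\le An,\qquad\sum_{j\le n}E|\xi_j|^3\le An^{3/2}/\log^{1+\delta}n .$$

*Then $\sum_{j\le n}\xi_j=O(\sqrt{n\log\log n})$ almost surely.*

PROOF. For large $m$ put $N=2^m$, $\lambda=\sqrt{(\log m)/N}$ and

$$W_n=\prod_{j\le n}(1+\lambda\xi_j+\lambda^2\xi_j^2).$$

The factors are independent and positive, with means $1+\lambda^2E\xi_j^2\ge1$. So $(W_n)$ is a submartingale, and $EW_N\le\exp(\lambda^2AN)=m^A$. The inequalities of Doob and Markov give

$$P\Big(\max_{n\le N}W_n\ge m^{A+2}\Big)\le m^{-2},$$

$$P\Big(\max_{j\le N}\lambda|\xi_j|>1\Big)\le\lambda^3\sum_{j\le N}E|\xi_j|^3=O\Big(\frac{(\log m)^{3/2}}{m^{1+\delta}}\Big).$$

Both bounds are summable, so almost surely neither event occurs for large $m$. Since $\exp(t)\le1+t+t^2$ for $|t|\le1$, we then have, for all $n\le N$,

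$$\sum_{j\le n}\xi_j\le\lambda^{-1}\log W_n\le(A+2)\sqrt{N\log m}.$$

Choose $m$ with $2^{m-1}<n\le2^m$, and repeat the argument for $-\xi_j$. ∎

**LEMMA A.3.** *Under Assumption 3, $\|e_n\|^2=O(n)$ almost surely.*

PROOF. Put $w_j=\min(e_j^2,j)$. Since $\sum_jP(e_j^2>j)\le\sum_j\tau^3j^{-3/2}<\infty$, almost surely $w_j=e_j^2$ for all large $j$. Also $Ew_j\le\tau^2$ and $Ew_j^2\le\tau^3\sqrt j$. Apply Lemma A.1 to $w_j-Ew_j$, with $\gamma=3/2$ and $s=1$. ∎

## References

[1] Bai, Z. D., Rao, C. R. and Wu, Y. (1997). Model selection with data-oriented penalty. Technical Report 97-07, Center for Multivariate Analysis, Penn State University.

[2] Bai, Z. D., Rao, C. R. and Wu, Y. (1999). Model selection with data-oriented penalty. *J. Statist. Plann. Inference* **77**, 103–117.

[3] Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* **48**, 1148–1185.

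[4] Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* **16**, 643–660.

[5] Hannan, E. J. and Quinn, B. G. (1979). The determination of the order of an autoregression. *J. Roy. Statist. Soc. Ser. B* **41**, 190–195.

[6] Lai, T. L., Robbins, H. and Wei, C. Z. (1978). Strong consistency of least squares estimates in multiple regression. *Proc. Nat. Acad. Sci. USA* **75**, 3034–3036.

[7] Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* **10**, 154–166.

[8] Pötscher, B. M. (1989). Model selection under nonstationarity: autoregressive models and stochastic linear regression models. *Ann. Statist.* **17**, 1257–1274.

[9] Rao, C. R. and Wu, Y. (1989). A strongly consistent procedure for model selection in a regression problem. *Biometrika* **76**, 369–374.

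[10] Suzuki, J. (2010). The Hannan–Quinn proposition for linear regression. arXiv:1012.4276.

[11] Wang, H. and Leng, C. (2007). Unified LASSO estimation by least squares approximation. *J. Amer. Statist. Assoc.* **102**, 1039–1048.
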